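# A Short Proof of Ito's Regret Bound for Bandit Convex Optimization with Strongly-Convex and Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the continuous multiplicative weight update algorithm of Ito for bandit convex optimization with strongly-convex and smooth losses. Over $T$ rounds in dimension $d$, its regret is $\tilde O(d\sqrt T)$ against interior points and $\tilde O(d^{3/2}\sqrt T)$ against arbitrary points. The original analysis uses smoothed losses, a bias estimate, a truncated exponential integral, and several quoted results on log-concave distributions. We prove the same theorem, for the same algorithm, by integrating a single one-round inequality. Beyond calculus and elementary convexity, the only result we quote is that marginals of log-concave functions are log-concave. The proof gives explicit constants and allows a wider range of learning rates.

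## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly selects an *action* $a_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$. It then learns one value, $f_t(a_t)$, of an otherwise hidden convex *loss function* $f_t$. After $T$ rounds, the player is compared with a fixed point $x^*$ through the *regret*

$$R_T(x^*)=\sum_{t=1}^T\bigl(f_t(a_t)-f_t(x^*)\bigr). \tag{1}$$

For strongly-convex and smooth losses, Hazan and Levy [2014] obtained regret $\tilde O(d\sqrt{\nu T})$ from a $\nu$-self-concordant barrier. Ito [2020] replaced the barrier by a truncated normal distribution whose mean and covariance need only be estimated. His main theorem gives regret $\tilde O(d^{3/2}\sqrt T)$ in general. For interior comparators it gives $\tilde O(d\sqrt T)$, the order of the lower bound of Shamir [2013].

Our contribution is a simpler proof of that theorem, compared with the original in Table 1. It rests on three observations.

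(i) Adding three tangent inequalities for $f_t$ bounds the regret by a quadratic whose linear part is centered at the *true* mean. The algorithm never computes this mean, but the centering does not affect its update. We therefore need neither smoothed losses nor a separate bias estimate.

(ii) A centered log-concave variable of variance $s<1$ has exponential moment at most $1/(1-s)$, by a geometric series. This replaces the tail bound and the truncation. The moment inequality behind it also shows that the actions are feasible.

(iii) The expected regret against each point gives a lower bound on the expected final density at that point. The theorem follows because this density has total mass one.

**Table 1: Ingredients of the two proofs.** Numbers in the middle column refer to Ito [2020].

| Task | Ito [2020] | This work |
|---|---|---|
| Relating losses to estimates | Smoothed losses, their curvature and their approximation error (Lemmas 1, 5) | Three tangent inequalities |
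| Error in the estimated mean | Bias term and shifted second moments ((29), (30)) | Covered by the same three inequalities |
| Normalizing constant | Splitting the integral and summing tail bounds (Lemmas 3, 7; (25)–(31)) | A geometric series |
| Comparison with $x^*$ | Partition function bounded through a random maximizer ((23), (24)) | Integration of a density |
| Quoted facts on log-concavity | A covariance bound, three lemmas of Lovász and Vempala, closure under linear maps | Closure under marginals |

## 2 Related Work

We know of no proof of Ito's theorem other than the original one, although similar rates are known for other algorithms. The method of Hazan and Levy [2014], also treated by Lattimore [2024, Chapter 6], attains $\tilde O(d^{3/2}\sqrt T)$ with the *entropic barrier*. That route needs the theory of self-concordance and a bound on the barrier parameter [Bubeck and Eldan, 2015, Chewi, 2021]. Projected gradient descent [Agarwal et al., 2010] handles comparators far from the boundary. Recently, Bakhtiari et al. [2026] and He and Zhang [2026] obtained $\tilde O(d^{3/2}\sqrt T)$ for general convex losses by second-order methods with restarts.

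Several of our devices are familiar in *online learning*. The one-point gradient estimate comes from Flaxman et al. [2005]. The log-density potential and the shrinking of the domain toward the comparator are standard for continuous exponential weights [Blum and Kalai, 1999, Hazan et al., 2007, Bubeck et al., 2017, van der Hoeven et al., 2018]. Combining upper and lower tangent bounds at an auxiliary point is common for inexact gradient methods [Devolder et al., 2014]. He and Zhang [2026, Appendix A] also apply convexity at a random point of the sampling ball.

The facts about *log-concave distributions* in Lemma 1 are classical or immediate from classical results. Part (a) is a case of the inequality of Brascamp and Lieb [1976]. Part (b), with radius $1/e$, follows from Lovász and Vempala [2007]. The moment inequality (4) goes back to Karlin et al. [1961] and Barlow et al. [1963], and we prove it by the "new better than used" argument of reliability theory [Barlow and Proschan, 1975]. Ito et al. [2020] use a bound similar to part (c), derived from tail estimates. Our contribution is the shorter analysis that results from combining these tools.

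## 3 Problem Setting and Assumption

We use the setting of Ito [2020], with $T\ge2$. Write $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathbb B$ for the closed unit ball.

Each loss $f_t:\mathcal K\to[-1,1]$ is $\sigma$-strongly convex and $\beta$-smooth, where $0<\sigma\le\beta$. That is,

$$\frac\sigma2\|x-y\|^2\le f_t(x)-f_t(y)-\nabla f_t(y)^\top(x-y)\le\frac\beta2\|x-y\|^2\qquad(x,y\in\mathcal K). \tag{2}$$

The loss $f_t$ may depend on earlier rounds, but not on the player's randomness in round $t$.

Comparators belong to a convex *benchmark set* $\mathcal K'$ of positive volume, and $r\ge0$ satisfies $\mathcal K'+r\mathbb B\subseteq\mathcal K$. The case $\mathcal K'=\mathcal K$, $r=0$ is allowed.

The algorithm's initial weights are centered at the origin. As in the original proof (Lemma 8 there), coordinates are chosen so that $0\in\mathcal K$. Applying (2) at the midpoint $x/2$ then gives

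$$\frac\sigma2\|x\|^2\le2\bigl(f_t(x)+f_t(0)-2f_t(x/2)\bigr)\le8\qquad(x\in\mathcal K). \tag{3}$$

In particular, $\mathcal K$ is bounded.

## 4 Algorithm

### 4.1 Preliminary

We use the following theorem of Prékopa [1973]: *if $F:\mathbb R^m\times\mathbb R^n\to[0,\infty)$ is log-concave and the integrals $\int F(s,x)\,dx$ are finite, then they form a log-concave function of $s$.*

In particular, let $Z$ have a log-concave density $q$, and let $L$ be affine. Taking $F(s,z)=q(z)\mathbf 1\{L(z)\ge s\}$ shows that the tail $s\mapsto\operatorname{Prob}[L(Z)\ge s]$ is log-concave.

**Lemma 1.** *Let $X$ have density proportional to $\exp(-\lambda\|x-\theta\|^2/2)$ on $\mathcal K'$, where $\lambda>0$ and $\theta\in\mathbb R^d$. Let $\mu$ and $\Sigma$ be its mean and covariance. Then:*

*(a) $\Sigma\preceq I/\lambda$.*

*(b) If $\|x-\mu\|_{\Sigma^{-1}}<1$, then $x\in\mathcal K'$.*

*(c) If $\|h\|_\Sigma<1$, then $\mathbf E[e^{h^\top(X-\mu)}]\le1/(1-\|h\|_\Sigma^2)$.*

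*Proof.* (a) By Prékopa's theorem, $\theta\mapsto\log\int_{\mathcal K'}e^{-\lambda\|x-\theta\|^2/2}dx$ is concave. Its Hessian is $\lambda^2\Sigma-\lambda I$.

For the other parts, consider a bounded variable $W\ge0$ whose tail $G(s)=\operatorname{Prob}[W\ge s]$ is log-concave on $[0,\infty)$. Since $G(0)=1$, we have $G(s+s')\le G(s)G(s')$. The simplex $\{s\in[0,\infty)^k:\sum_is_i\le w\}$ has volume $w^k/k!$, so

$$m_k:=\frac{\mathbf E[W^k]}{k!}=\int_{[0,\infty)^k}G(s_1+\dots+s_k)\,ds,\qquad\text{and hence}\qquad m_{j+k}\le m_jm_k. \tag{4}$$

(b) If $x\notin\mathcal K'$, a separating hyperplane gives $h\ne0$ with $W=h^\top(x-X)\ge0$. The inequality $m_2\le m_1^2$ says that $\operatorname{Var}W\le(\mathbf EW)^2$. Thus

$$\|h\|_\Sigma\le h^\top(x-\mu)\le\|h\|_\Sigma\,\|x-\mu\|_{\Sigma^{-1}},$$

which forces $\|x-\mu\|_{\Sigma^{-1}}\ge1$.

(c) Assume $h\ne0$. Let $X'$ be an independent copy of $X$, and put $D=h^\top(X-X')$ and $W=|D|$. By symmetry, $G(s)=2\operatorname{Prob}[D\ge s]$ for $s\ge0$, so (4) applies, with $m_2=\|h\|_\Sigma^2$. Jensen's inequality in $X'$ gives

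$$\mathbf E[e^{h^\top(X-\mu)}]\le\mathbf E[e^D]=\mathbf E[\cosh W]=1+\sum_{k\ge1}m_{2k}\le\sum_{k\ge0}m_2^k=\frac1{1-m_2}.\qquad\square$$

### 4.2 Continuous Multiplicative Weight Update

We restate Ito's algorithm.

---

**Algorithm 1** [Ito, 2020]. The parameters are a learning rate $\eta>0$ and exploration parameters $\alpha_t>0$. Start from $z_1(x)=\sigma\|x\|^2/2$. In rounds $t=1,\dots,T$, do the following.

1. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of the probability density
$$p_t(x)\propto\exp(-\eta z_t(x))\qquad(x\in\mathcal K'). \tag{5}$$

2. Obtain estimates $\hat\mu_t$ and $\hat\Sigma_t$ satisfying
$$\|\hat\mu_t-\mu_t\|_{\Sigma_t^{-1}}\le\tfrac19,\qquad\tfrac89\Sigma_t\preceq\hat\Sigma_t\preceq\tfrac{10}9\Sigma_t,\qquad\mathbf E[\hat\mu_t\mid\mu_t,f_t]=\mu_t. \tag{6}$$

3. Put $B_t=\hat\Sigma_t^{1/2}$ and draw $u_t$ uniformly from the unit sphere. Play $a_t$ and form $\hat g_t$, where
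$$a_t=\hat\mu_t+\alpha_tB_tu_t,\qquad\hat g_t=d\,f_t(a_t)\,(\alpha_tB_t)^{-1}u_t. \tag{7}$$

4. Set
$$z_{t+1}(x)=z_t(x)+\hat g_t^\top(x-\hat\mu_t)+\frac\sigma2\|x-\hat\mu_t\|^2. \tag{8}$$

---

Condition (6) is condition (9) of Ito [2020]. Conditioning on $f_t$ changes nothing when the losses are fixed in advance. Otherwise it expresses that the estimate is drawn with fresh randomness.

By (8), $p_t$ has the form required in Lemma 1, with $\lambda_t=\eta\sigma t$ and some center $\theta_t$.

All the expectations below are finite. Indeed, $\Sigma_t^{-1}$ is a continuous function of $\theta_t$, so by induction $\theta_t$ and $\hat g_t$ are bounded random variables for each $t$. The terms involving $\nabla f_t$ are bounded by (2) and (3).

### 4.3 Choice of Exploration Parameter $\alpha_t$

Following Ito, we set

$$\alpha_t=\min\left\{\frac19+r\sqrt{\frac{\lambda_t}2},\ \sqrt d\right\}. \tag{9}$$

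The first entry keeps the action feasible, and the second keeps it close to $\mu_t$.

**Proposition 1.** *Every $y\in\hat\mu_t+\alpha_tB_t\mathbb B$ lies in the interior of $\mathcal K$ and satisfies $\|y-\mu_t\|^2\le2d/\lambda_t$.*

*Proof.* By (6), the operator norm of $\Sigma_t^{-1/2}B_t$ is at most $\sqrt{10/9}$. Hence

$$\|y-\mu_t\|_{\Sigma_t^{-1}}\le\tfrac19+\sqrt{\tfrac{10}9}\,\alpha_t<\min\bigl\{1+r\sqrt{\lambda_t},\ \sqrt{2d}\bigr\}.$$

Lemma 1(a) gives $\sqrt{\lambda_t}\,\|\cdot\|\le\|\cdot\|_{\Sigma_t^{-1}}$, so the distance bound follows.

Moreover, $y$ belongs to the open set of points $(\mu_t+w)+r\sqrt{\lambda_t}\,w$ with $\|w\|_{\Sigma_t^{-1}}<1$. The first summand lies in $\mathcal K'$ by Lemma 1(b), and the second has norm at most $r$. This open set is therefore contained in $\mathcal K$. $\square$

## 5 Regret Analysis

### 5.1 Main Results

**Theorem 1.** *Let $\alpha_t$ be given by (9), and let $\eta\le\alpha_t/(2d)$ for all $t$. For every $x^*\in\mathcal K'$, Algorithm 1 satisfies*

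$$\mathbf E[R_T(x^*)]\le10+\frac{3d\beta\log(eT)}{\sigma\eta}+\min\left\{162\,\eta d^2T,\ \ 2\eta dT+\frac{4d^2\log(1+81d)}{r^2\sigma}\right\}, \tag{10}$$

*where the second entry is $+\infty$ if $r=0$. In particular,*

$$\mathbf E[R_T(x^*)]=O\!\left(\frac{d\beta\log T}{\sigma\eta}+\eta dT+\frac{d^2\log d}{r^2\sigma}\right)\quad\text{and}\quad\mathbf E[R_T(x^*)]=O\!\left(\frac{d\beta\log T}{\sigma\eta}+\eta d^2T\right).$$

The last two bounds are Theorem 1 of Ito [2020], which is stated under the stronger hypothesis $\eta\le\alpha_t/(2d\log(50T))$. To deduce them from (10), note that the constant $10$ is absorbed because $\eta\le1/2$ and $\beta\ge\sigma$. When $d=1$, the first entry of the minimum gives both bounds.

Substitution recovers Ito's two corollaries, whenever the indicated $\eta$ meets the hypothesis of Theorem 1.

**Corollary 1.** *For $r>0$ and $\eta=\sqrt{\beta\log T/(\sigma T)}$,*

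$$\mathbf E[R_T(x^*)]=O\!\left(d\sqrt{\frac{\beta T\log T}\sigma}+\frac{d^2\log d}{r^2\sigma}\right).$$

**Corollary 2.** *For $r\ge0$ and $\eta=\sqrt{\beta\log T/(d\sigma T)}$,*

$$\mathbf E[R_T(x^*)]=O\!\left(d^{3/2}\sqrt{\frac{\beta T\log T}\sigma}\right).$$

### 5.2 Proof of Theorem 1

We first show that regret against a point raises the log-density at that point.

**Lemma 2.** *Under the hypotheses of Theorem 1, every fixed $x\in\mathcal K'$ satisfies*

$$\mathbf E[f_t(a_t)-f_t(x)]\le\frac1\eta\,\mathbf E\!\left[\log\frac{p_{t+1}(x)}{p_t(x)}\right]+\frac{2\eta d^2}{\alpha_t^2}+\frac{2d\beta}{\lambda_t}.$$

*Proof.* We omit the index $t$ except on densities. Let $y=\hat\mu+\alpha Bv$, where $v$ is uniform on $\mathbb B$ and independent of everything else. Write $\mathbf E'$ for expectation over $u$ and $v$ alone.

By Proposition 1, $\phi(w)=f(\hat\mu+\alpha Bw)$ is convex and differentiable, hence $C^1$, on a neighborhood of $\mathbb B$. The divergence theorem gives $\mathbf E'[\nabla\phi(v)]=d\,\mathbf E'[\phi(u)u]$, that is,

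$$\mathbf E'[\nabla f(y)]=\mathbf E'[\hat g]. \tag{11}$$

From (2) and the distance bound of Proposition 1,

$$\begin{aligned}
f(a)-f(\mu)&\le\nabla f(\mu)^\top(a-\mu)+d\beta/\lambda,\\
f(\mu)-f(y)&\le\nabla f(y)^\top(\mu-y)+d\beta/\lambda,\\
f(y)-f(x)&\le\nabla f(y)^\top(y-x)-\tfrac\sigma2\|x-y\|^2.
\end{aligned}$$

Add these inequalities and take expectations. The term $\nabla f(\mu)^\top(a-\mu)$ has mean zero, by $\mathbf E'[a]=\hat\mu$ and (6). The other two gradient terms sum to $\nabla f(y)^\top(\mu-x)$, to which (11) applies. Finally, $\mathbf E'\|x-y\|^2\ge\|x-\hat\mu\|^2$ because $\mathbf E'[y]=\hat\mu$. We obtain

$$\mathbf E[f(a)-f(x)]\le-\mathbf E[\ell(x)]+\frac{2d\beta}\lambda,\qquad\text{where}\quad\ell(x)=\hat g^\top(x-\mu)+\frac\sigma2\|x-\hat\mu\|^2. \tag{12}$$

The function $\ell$ differs from the increment in (8) by a constant, which cancels on normalization. Therefore

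$$p_{t+1}(x)=\frac{p_t(x)e^{-\eta\ell(x)}}N,\qquad N=\int_{\mathcal K'}p_t(\xi)e^{-\eta\ell(\xi)}d\xi\le\int_{\mathcal K'}p_t(\xi)e^{-\eta\hat g^\top(\xi-\mu)}d\xi.$$

By (6), (7) and $|f|\le1$,

$$s:=\|\eta\hat g\|_\Sigma^2\le\frac98\|\eta B\hat g\|^2\le\frac98\cdot\frac{\eta^2d^2}{\alpha^2}\le\frac9{32}.$$

Lemma 1(c) thus gives $\log N\le-\log(1-s)\le s/(1-s)\le2\eta^2d^2/\alpha^2$. Substituting $-\eta\ell(x)=\log(p_{t+1}(x)/p_t(x))+\log N$ into (12) proves the lemma. $\square$

*Proof of Theorem 1.* Put $S=\sum_{t=1}^T(2\eta d^2/\alpha_t^2+2d\beta/\lambda_t)$. Summing Lemma 2 over $t$ and applying Jensen's inequality gives

$$\mathbf E[p_{T+1}(x)]\ge p_1(x)\exp\bigl(\eta(\mathbf E[R_T(x)]-S)\bigr)\qquad(x\in\mathcal K'). \tag{13}$$

We integrate (13) over $(1-\frac1T)x^*+\frac1T\mathcal K'$, a subset of $\mathcal K'$ of volume $T^{-d}\operatorname{vol}(\mathcal K')$. On this subset, convexity and $|f_t|\le1$ give $R_T(x)\ge R_T(x^*)-2$. By (3), we also have $p_1(x)\ge e^{-8\eta}/\operatorname{vol}(\mathcal K')$. Since $p_{T+1}$ has mass one,

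$$1\ge T^{-d}\exp\bigl(\eta(\mathbf E[R_T(x^*)]-S-10)\bigr).$$

Taking logarithms, and using $\sum_{t\le T}1/t\le\log(eT)$ and $\beta\ge\sigma$, we get

$$\mathbf E[R_T(x^*)]\le10+\frac{d\log T}\eta+S\le10+\frac{3d\beta\log(eT)}{\sigma\eta}+2\eta d^2\sum_{t=1}^T\frac1{\alpha_t^2}. \tag{14}$$

The remaining sum is estimated as in Ito [2020]. It is at most $81T$, because $\alpha_t\ge1/9$. If $r>0$, put $c=r^2\eta\sigma/2$, so that $\alpha_t^2\ge\min\{1/81+ct,\ d\}$. Terms with $t>d/c$ equal $1/d$, and every other term is at most $1/d+1/(1/81+ct)$. Hence

$$\sum_{t=1}^T\frac1{\alpha_t^2}\le\frac Td+\int_0^{d/c}\frac{d\tau}{1/81+c\tau}=\frac Td+\frac{2\log(1+81d)}{r^2\eta\sigma}.$$

Inserting these two estimates into (14) gives (10). $\square$

## 6 Discussion

The shorter argument also avoids two steps of the original proof that need further justification.

First, that proof evaluates the smoothed loss $\mathbf E_v[f_t(x^*+\alpha_tB_tv)]$ at the comparator. When $r=0$ and $x^*$ lies on the boundary, this involves points outside the domain of $f_t$. In Lemma 2, the loss is evaluated only at $a_t$, $\mu_t$, $y$ and $x$, all of which lie in $\mathcal K$.

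Second, the derivation of (24) in Ito [2020] applies the unbiasedness of $\hat g_t$ at a point $\tilde x$ that depends on all of $\hat g_1,\dots,\hat g_T$. We take expectations at a fixed $x$ in (13) and only then integrate over $x$, so no such point is needed.

Ito's Conjecture 1, which would remove the interior assumption from Corollary 1, is a separate geometric question that we do not address.

## 7 Conclusion

We proved both regret bounds in Ito's theorem for the original algorithm, including its use of estimated moments. The proof consists of one lemma on truncated normal distributions, a feasibility check, and a one-round inequality that is summed and integrated. Because no integral is truncated, the condition on the learning rate no longer contains the factor $\log(50T)$.
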